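# Necessary and Sufficient Conditions for Generic Uniform Strong Laws of Large Numbers

Claude

*Autonomous unpublished manuscript*

This paper determines when pointwise strong laws of large numbers imply a uniform strong law, whatever the dependence among the observations. The answer is a condition on the summands and the marginal distributions. It is sufficient without total boundedness or domination, and it contains the generic uniform strong laws of Andrews [4]. It is also necessary, even if only β-mixing data are considered, provided the functions assumed to obey pointwise laws are $L^1$-continuous in a σ-compact index and satisfy a pointwise moment condition.

Explicit criteria are derived in three settings: (1) for bounded Lipschitz summands on totally bounded parameter spaces, the weakest condition on the laws of the Lipschitz constants is a series test, (2) for identically distributed, dominated summands that are continuous on a compact parameter space, the mean must be a point of weak-to-norm continuity of the closed convex hull of the support, and (3) for a bounded, pointwise separable class and arbitrary marginals, strong laws for all Borel sets imply the uniform law exactly when the class is uniformly approximable by bounded inner products.

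## 1. INTRODUCTION

This paper sharpens the almost sure (a.s.) results of Andrews [4]. A generic uniform law of large numbers (LLN) takes pointwise LLN's as given and supplies conditions, on the summands and the marginal distributions only, under which the convergence is uniform. Such a result can be combined with any theory of dependent data that delivers pointwise laws. Results of this kind are given by Andrews [3,4], Pötscher and Prucha [14,15], Newey [13], and, for random fields, Jenish and Prucha [7].

The primitive conditions in these papers are sufficient conditions. Theorem 2 of [4] shows that strong stochastic equicontinuity is necessary for a.s. uniform convergence, but that is a property of the joint distribution. To verify it, Theorems 3(b) and 6 of [4] assume additional strong laws, for the Lipschitz constants or for the moduli of continuity of the summands. This leaves open when the additional laws can be omitted. More generally, it leaves open which collections of pointwise strong laws imply a given uniform strong law.

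The paper makes four contributions. First, Theorem 2 answers the general question. Under continuity and moment assumptions on the functions that obey the pointwise laws, the implication holds for every joint distribution if and only if a certain series converges. An equivalent condition is that the implication hold along all nonrandom sequences of finite cost, for costs whose expectations are summable, with "pointwise" read as "almost everywhere under one fixed measure." The marginals may vary freely and no integrable envelope is needed. Sufficiency of the second condition is elementary. The main work is the converse, which constructs a β-mixing counterexample with the prescribed marginals.

Second, for bounded summands on totally bounded spaces, Theorem 3 finds the exact condition on the laws of the Lipschitz constants under which their strong law can be deleted from Theorem 3(b) of [4].

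Third, Theorem 4 treats identically distributed data under the compactness, continuity, and domination conditions of Jennrich [8]. Here pointwise weak laws always imply the uniform weak law; see [4, Theorem 5] and, for normed spaces, Taylor [16]. The work of Beck and Warren [5] shows that scalar strong laws need not imply a strong law in norm. We identify exactly the marginal distributions for which the strong implication holds.

Fourth, Theorem 5 removes all restrictions on heterogeneity. The closest earlier result is due to van Handel [17, Corollary 1.4], following Adams and Nobel [1]. For bounded separable classes, he shows that a.s. setwise convergence to a *fixed* law is always uniform exactly when the class is universal Glivenko–Cantelli. For bounded, pointwise separable classes, we give the characterization when the average marginals need not converge. The resulting family is strictly smaller, and it excludes even the half-lines.

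All results concern a.s. convergence, and the processes in the converses are not required to be stationary. Section 2 proves a convergence theorem for general statistics of blocks of data. Section 3 derives the uniform strong LLN's.

## 2. GENERIC UNIFORM CONVERGENCE

Let $\mathcal Z$ be a Polish space and let $\{\mu_t:t\ge1\}$ be Borel probability measures on it. A *process* is a sequence $Z=\{Z_t\}$, on any probability space, such that $Z_t$ has law $\mu_t$. Nonrandom sequences are denoted $z=\{z_t\}$.

Let $\beta(m)$ be the supremum over $n$ of the total variation distance (the largest difference in probability of an event) between the joint law of $(Z_t)_{t\le n}$ and $(Z_t)_{t\ge n+m}$ and the product of their laws. The process is *β-mixing* if $\beta(m)\to0$.

For $k\ge0$, let $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $z^{(k)}=(z_t)_{t\in I_k}$. Let $A$ be a measurable space. We are given measurable functions
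$$S_k:\mathcal Z^{I_k}\to[0,\infty],\qquad T_k:\mathcal Z^{I_k}\times A\to[0,1],$$
and write $S_k(z)$ and $T_k(z,a)$ for their values at $z^{(k)}$. In applications, $S_k$ is the supremum of a statistic over a parameter set, and the $T_k(\cdot,a)$ are the statistics known to converge.

**Assumption P-CON.** $T_k(Z,a)\to0$ a.s. $\forall a\in A$.

**Property U-CON.** $S_k(Z)\to0$ a.s.

DEFINITION. *A finite measure $\gamma$ on $\mathcal Z^{I_k}$ is $\eta$-admissible if its $t$th marginal is at most $\eta\mu_t$ $\forall t\in I_k$. A background sequence is a sequence $W$ of independent variables $W_t$ having densities $f_t$ with respect to $\mu_t$ such that $f_t\le2$ and $\sup|f_t-1|\to0$.*

The total mass $|\gamma|$ of an $\eta$-admissible measure is at most $\eta$. For $\epsilon,\delta>0$ and a probability measure $\lambda$ on $A$, put
$$D_k(\epsilon,\delta,\lambda)=\Big\{S_k>\epsilon,\ \int T_k(\cdot,a)\,\lambda(da)<\delta\Big\},$$
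$$c_k(\epsilon,\delta,\lambda)=\sup\{\gamma(D_k(\epsilon,\delta,\lambda)):\gamma\text{ is 1-admissible}\}.$$
Thus $c_k$ measures how much probability the marginals allow for a large uniform error together with small pointwise errors. Below, SER stands for series, PW for pathwise, and REG for regularity.

**Assumption SER.** For each $\epsilon>0$ there exist $\delta>0$ and $\lambda$ such that $\sum_kc_k(\epsilon,\delta,\lambda)<\infty$.

**Assumption PW.** There exist a probability measure $\lambda$ on $A$ and Borel functions $b_t:\mathcal Z\to[0,\infty]$ with $\sum_t\int b_t\,d\mu_t<\infty$ such that, for every nonrandom $z$ with $\sum_tb_t(z_t)<\infty$,
$$T_k(z,a)\to0\text{ for }\lambda\text{-almost all }a\quad\Longrightarrow\quad S_k(z)\to0.$$

**Assumption REG**

(a) $A$ is a σ-compact metric space with its Borel σ-field, and $\int T_k(\cdot,a)\,d\gamma$ is continuous in $a$ for each $k$ and each 1-admissible $\gamma$.

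(b) $T_k(W,a)\to0$ a.s. for each $a\in A$ and each background sequence $W$.

THEOREM 1. *(a) SER ⇒ PW. (b) PW & P-CON ⇒ U-CON. (c) Suppose REG holds and, for some $\epsilon>0$ and weights $w_k\in(0,1]$,*
$$\sum_kw_kc_k(\epsilon,\delta,\lambda)=\infty\quad\forall\delta>0,\ \forall\lambda.\tag{2.1}$$
*Then some β-mixing process with $\beta(m)\le2\sup\{w_k:2^k>m\}$ satisfies P-CON and $\limsup_kS_k(Z)\ge\epsilon$ a.s.*

Comments. 1. If SER fails, (2.1) holds with $w_k=1$. Under REG, therefore, each of SER and PW is necessary and sufficient for P-CON to imply U-CON for all processes.

2. In part (c), P-CON holds at *every* $a$, although $A$ may be uncountable and (2.1) concerns only averages over $a$. This is achieved by a minimax argument applied to many blocks at once.

The proof uses two lemmas.

LEMMA 1. *Under REG(a) and (2.1), there exist $\eta_k\le w_k/2$ with $\eta_k\to0$ and $\eta_k$-admissible measures $\gamma_k$ such that*
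$$\sum_k\gamma_k\{S_k>\epsilon\}=\infty\quad\text{and}\quad\sum_k\int T_k(\cdot,a)\,d\gamma_k<\infty\quad\forall a\in A.$$

Proof of Lemma 1. Let $A_j\uparrow A$ be nonempty compact sets. Fix $j\ge1$ and $N\ge0$. Let $\Gamma$ be the set of families $\gamma=(\gamma_k)_{k\ge N}$ with finitely many nonzero terms such that $\gamma_k$ is $2^{-j}w_k$-admissible, $\gamma_k$ is concentrated on $\{S_k>\epsilon\}$, and $\sum_k|\gamma_k|=1$. The functions
$$f_\gamma(a)=\sum_k\int T_k(\cdot,a)\,d\gamma_k,\qquad\gamma\in\Gamma,$$
take values in $[0,1]$, and their restrictions to $A_j$ form a convex subset of $C(A_j)$.

Let $\lambda$ be a probability measure on $A_j$ and let $\delta=2^{-j-1}$. For each $k\ge N$, choose a 1-admissible measure concentrated on $D_k(\epsilon,\delta,\lambda)$ with mass at least $c_k(\epsilon,\delta,\lambda)/2$, and multiply it by $2^{-j}w_k$. By (2.1), finitely many of the resulting measures have total mass at least one. Dividing them by this total gives $\gamma\in\Gamma$ with
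$$\int f_\gamma\,d\lambda\le2^{-j-1}.\tag{2.2}$$

We claim that some $f_\gamma$ belongs to the open convex set $O=\{f\in C(A_j):\max f<2^{-j}\}$. Otherwise, the Hahn–Banach and Riesz theorems give a nonzero signed measure $\lambda$ with $\int f\,d\lambda\le\int f_\gamma\,d\lambda$ for all $f\in O$ and $\gamma\in\Gamma$. Since $O$ is stable under subtraction of nonnegative functions, $\lambda$ is positive, and we normalize it to have mass one. Taking $f$ constant gives $\int f_\gamma\,d\lambda\ge2^{-j}$ $\forall\gamma\in\Gamma$, contrary to (2.2).

Apply the claim for $j=1,2,\dots$ with $N=N_j$, where $N_1=0$ and $N_{j+1}$ exceeds every index used at stage $j$. For $N_j\le k<N_{j+1}$, take $\gamma_k$ from stage $j$ and put $\eta_k=2^{-j}w_k$. Each stage contributes one to the first series. Its contribution to the second is at most one, and is at most $2^{-j}$ once $a\in A_j$. ■

LEMMA 2. *Let $\gamma_k$ be $\eta_k$-admissible, where $\eta_k\le1/2$ and $\eta_k\to0$. Then there exist a process $Z$ and a background sequence $W$, on one probability space, with the following properties for any Borel sets $E_k\subset\mathcal Z^{I_k}$.*

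*(a) $\beta(m)\le3\sup\{\eta_k:2^k>m\}$.*

*(b) If $\sum_k\gamma_k(E_k)=\infty$, then a.s. $Z^{(k)}\in E_k$ infinitely often.*

*(c) If $\sum_k\gamma_k(E_k)<\infty$, then a.s., for all large $k$, either $Z^{(k)}\notin E_k$ or $Z^{(k)}=W^{(k)}$.*

Proof of Lemma 2. Let $p_k=|\gamma_k|\le\eta_k$ and let $\gamma_{kt}$ be the $t$th marginal of $\gamma_k$. Take mutually independent variables as follows: $\xi_k$ is Bernoulli with mean $p_k$, $V_k$ has law $\gamma_k/p_k$ (any law if $p_k=0$), and $W_t$ has law $(\mu_t-\gamma_{kt})/(1-p_k)$ for $t\in I_k$. The density of $W_t$ lies between $1-\eta_k$ and $1+2\eta_k$, so $W$ is a background sequence.

Set $Z^{(k)}=V_k$ if $\xi_k=1$ and $Z^{(k)}=W^{(k)}$ otherwise. Then $Z_t$ has law $\mu_t$. The events $\{\xi_k=1,V_k\in E_k\}$ are independent with probabilities $\gamma_k(E_k)$, so the Borel–Cantelli lemmas give (b) and (c).

For (a), if $n$ and $n+m$ lie in different blocks, then $(Z_t)_{t\le n}$ and $(Z_t)_{t\ge n+m}$ are independent. If both lie in $I_k$, then $m<2^k$, and replacing $Z^{(k)}$ by $W^{(k)}$ makes these two vectors independent. The replacement changes their joint law by at most $p_k$ in total variation, and the product of their laws by at most $2p_k$. ■

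Proof of Theorem 1. For (a), we use the duality theorem of Kellerer [10, Section 2]. For a Borel set $D$ in a finite product of Polish spaces, it states that
$$\sup\{Q(D):Q\text{ has marginals }\mu_t\}=\inf\Big\{\sum_t\int b_t\,d\mu_t:\ \sum_tb_t(z_t)\ge1_D(z)\ \forall z\Big\},$$
where the $b_t$ are integrable Borel functions with values in $(-\infty,\infty]$. The constraint forces $\sum_t\inf b_t\ge0$. After adding constants that sum to zero, we may therefore take all $b_t\ge0$.

Let $\delta_j,\lambda_j$ be given by SER for $\epsilon=1/j$. Apply the duality on each block $I_k$, with error at most $2^{-k}$. This gives $b_t^j\ge0$ such that
$$\sum_t\int b_t^j\,d\mu_t<\infty\quad\text{and}\quad\sum_{t\in I_k}b_t^j(z_t)\ge1\ \text{ on }D_k(1/j,\delta_j,\lambda_j).$$
Put $\lambda=\sum_j2^{-j}\lambda_j$ and $b_t=\sum_js_jb_t^j$, with $s_j>0$ so small that $\sum_t\int b_t\,d\mu_t<\infty$.

Suppose $\sum_tb_t(z_t)<\infty$ and $T_k(z,\cdot)\to0$ $\lambda$-almost everywhere, and fix $j$. The block sums of $b_t^j(z_t)$ tend to zero, so $z^{(k)}\notin D_k(1/j,\delta_j,\lambda_j)$ for large $k$. Also $\int T_k(z,\cdot)\,d\lambda_j\to0$ by bounded convergence. Hence $S_k(z)\le1/j$ for large $k$.

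For (b), $\sum_tb_t(Z_t)$ has finite expectation and so is finite a.s. By P-CON and Fubini's theorem, a.s. $T_k(Z,a)\to0$ for $\lambda$-almost all $a$. Now apply PW to the sample path.

For (c), apply Lemma 2 to the measures of Lemma 1. Lemma 2(a) shows that $Z$ is β-mixing and gives the stated bound. Lemma 2(b) with $E_k=\{S_k>\epsilon\}$ gives $\limsup_kS_k(Z)\ge\epsilon$ a.s. For fixed $a$ and $\delta>0$, Markov's inequality shows that Lemma 2(c) applies to $E_k=\{T_k(\cdot,a)>\delta\}$. With REG(b), this gives $\limsup_kT_k(Z,a)\le\delta$ a.s. ■

## 3. GENERIC UNIFORM STRONG LAWS OF LARGE NUMBERS

### 3.1. Preliminaries

Let $\Theta$ be any set. The functions for which a uniform law is wanted are $q_t(z,\theta)$, $\theta\in\Theta$, and are Borel in $z$. The functions for which pointwise laws are available are $g_t(z,a)$, $a\in A$, and are jointly measurable. All are $\mu_t$-integrable in $z$, and a bar denotes centering at the $\mu_t$-mean. Put
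$$G_n(z,\theta)=\frac1n\sum_{t=1}^n\bar q_t(z_t,\theta),\qquad H_n(z,a)=\frac1n\sum_{t=1}^n\bar g_t(z_t,a).$$
As in [4], suprema over $\Theta$ are assumed measurable; here this means Borel. We also assume that $\sup_\theta|\bar q_t(\cdot,\theta)|$ is finite everywhere. A null set of exceptions can be removed by redefining $q_t$ on it.

**Assumption P-SLLN($g$).** $H_n(Z,a)\to0$ a.s. $\forall a\in A$.

**Property U-SLLN.** $\sup_{\theta}|G_n(Z,\theta)|\to0$ a.s.

When $A=\Theta$ and $g_t=q_t$, we write simply P-SLLN. Larger families $g$ accommodate additional strong laws such as those in [4].

From now on, we take
$$S_k(z)=\sup_\theta\max_{m\in I_k}2^{-k}\Big|\sum_{t=2^k}^m\bar q_t(z_t,\theta)\Big|,\qquad T_k(z,a)=1\wedge\max_{m\in I_k}2^{-k}\Big|\sum_{t=2^k}^m\bar g_t(z_t,a)\Big|.$$
Let $\|\cdot\|$ be the supremum norm over $\Theta$. For $k\ge1$ and $n\in I_k$,
$$\|G_n\|\le\sum_{l\le k}2^{l-k}S_l\qquad\text{and}\qquad S_k\le3\sup_{m\ge2^k-1}\|G_m\|.$$
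Hence $S_k(z)\to0$ iff $\|G_n(z,\cdot)\|\to0$. Likewise, $T_k(z,a)\to0$ iff $H_n(z,a)\to0$. So P-CON and U-CON become P-SLLN($g$) and U-SLLN, and the implication in PW becomes
$$H_n(z,a)\to0\text{ for }\lambda\text{-almost all }a\quad\Longrightarrow\quad\|G_n(z,\cdot)\|\to0.$$

### 3.2. A Necessary and Sufficient Condition

The following continuity (CT) and moment (MOM) assumptions are used only for necessity.

**Assumption CT.** $A$ is a σ-compact metric space with its Borel σ-field, and $a\mapsto g_t(\cdot,a)$ is continuous into $L^1(\mu_t)$ $\forall t\ge1$.

**Assumption MOM.** For each $a\in A$, with $Y_t=|\bar g_t(Z_t,a)|$,

(a) $\lim_{M\to\infty}\limsup_nn^{-1}\sum_{t\le n}EY_t1(Y_t>M)=0$, and

(b) $\sum_tE\min\{Y_t^2/t^2,1\}<\infty$.

CT requires no uniformity in $t$. It holds for every countable family, and it allows discontinuous summands such as $1(z\le a)$ with continuous marginals. MOM holds if, for each $a$, either the $Y_t$ are identically distributed or $\sup_nn^{-1}\sum_{t\le n}EY_t^p<\infty$ for some $p>1$.

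LEMMA 3. *(a) CT ⇒ REG(a). (b) MOM ⇒ REG(b).*

Proof of Lemma 3. Part (a) holds because, for 1-admissible $\gamma$,
$$\int|T_k(\cdot,a)-T_k(\cdot,a')|\,d\gamma\le2^{-k}\sum_{t\in I_k}\int|\bar g_t(\cdot,a)-\bar g_t(\cdot,a')|\,d\mu_t.$$

For (b), let $R_t=\bar g_t(W_t,a)$ and $R_t'=R_t1(|R_t|\le t)$. Since $f_t\le2$, MOM(b) gives $\sum_tP(R_t\ne R_t')<\infty$ and $\sum_t\operatorname{Var}(R_t')/t^2<\infty$. By Kolmogorov's criterion, $n^{-1}\sum_{t\le n}(R_t-ER_t')\to0$ a.s. Because $\bar g_t$ has $\mu_t$-mean zero,
$$|ER_t'|\le EY_t1(Y_t>t)+\sup|f_t-1|\,EY_t.$$
The averages of both terms tend to zero by MOM(a). ■

Combining Lemma 3 with Theorem 1, we obtain the main result.

THEOREM 2. *(a) SER ⇒ PW, and PW & P-SLLN($g$) ⇒ U-SLLN.*

*(b) Under CT and MOM, the following are equivalent:*

*(i) P-SLLN($g$) ⇒ U-SLLN for every process with marginals $\{\mu_t\}$;*

*(ii) the same implication holds for every β-mixing process with these marginals;*

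*(iii) SER;*

*(iv) PW.*

Comments. 1. Part (a) contains Theorem 6 of [4]. Let $Y_{t\delta}$ be the modulus of continuity of $q_t$ at distance $\delta$. Let $g$ consist of the $q_t(\cdot,\theta)$, for $\theta$ in a countable dense set, and the $Y_{t\delta_j}$ of Assumption P-SLLN2 in [4]. Take $b_t=0$ and let $\lambda$ charge every index. If $H_n(z,a)\to0$ for all $a$, a finite $\delta_j$-net gives
$$\limsup_n\|G_n(z,\cdot)\|\le2\limsup_nn^{-1}\sum_{t\le n}EY_{t\delta_j}.$$
The right side tends to zero as $j\to\infty$ by (3.1) of [4], so PW holds. Theorem 3(b) of [4] follows in the same way, with its Lipschitz bound $B_th(\delta_j)$ in place of $Y_{t\delta_j}$ and with $b_t=\infty$ on the null set where that bound fails.

2. The inclusion is strict, and $\lambda$ cannot in general be replaced by a finite or countable grid. Let $\mu_t$ be uniform on $\{-1,1\}$, let $A=\Theta=[0,1]$, and let $q_t=g_t=z\sin(2\pi k\theta)$ for $t\in I_k$. The termwise stochastic equicontinuity condition of [4] fails. For Lebesgue measure $\lambda$, however, $\int T_k\,d\lambda\ge S_k/2$. So SER holds, and P-SLLN ⇒ U-SLLN for every process.

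If $\lambda$ is purely atomic, Dirichlet's approximation theorem gives a subsequence of $k$ along which $\sin(2\pi k\theta)\to0$ at every atom. The block with all $z_t=1$ then shows that, for each $\delta>0$, $c_k(1/2,\delta,\lambda)\ge1/2$ infinitely often.

### 3.3. Generic Uniform SLLN's under a Lipschitz Condition

Here $g=q$. Let $\{F_t\}$ be given laws on $[0,\infty)$.

**Assumption LIP.** $(\Theta,d)$ is totally bounded, $|q_t|\le1$, and
$$|q_t(z,\theta')-q_t(z,\theta)|\le B_t(z)h(d(\theta',\theta))\quad\forall z,\theta,\theta',$$
where $h$ is nondecreasing, $h(y)\downarrow0$ as $y\downarrow0$, and $B_t=B_t(Z_t)$ has law $F_t$.

**Assumption L-SER.** For each $\epsilon>0$ there exist $M<\infty$ and a set $N$ of integers of upper density at most $\epsilon$ such that $\sum_{t\notin N}F_t((M,\infty))/t<\infty$.

THEOREM 3. *(a) LIP, L-SER, & P-SLLN ⇒ U-SLLN. (b) If L-SER fails, there exist marginals and summands satisfying LIP, with $\Theta=[0,1]$ and $h(y)=y$, and a β-mixing process for which P-SLLN holds and U-SLLN fails.*

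Comment. Part (a) assumes neither a strong law nor any moment for $B_t$. If $F_t=F$ for all $t$, L-SER holds iff $F$ has bounded support. Thus the strong law for $B_t$ cannot be dropped from Theorem 3(b) of [4] even when the $B_t$ are identically distributed with all exponential moments.

Proof of Theorem 3. For (a), take $M$ and $N$ for a given $\epsilon$. The series $\sum_{t\notin N}1(B_t>M)/t$ has finite expectation. By Kronecker's lemma, the averages of $1(B_t>M)$ have upper limit at most $\epsilon$ a.s., and so do their expectations. For $d(\theta',\theta)\le\delta$, the increment of $q_t$ is at most $Mh(\delta)+2\cdot1(B_t>M)$. P-SLLN on a finite $\delta$-net therefore gives $\limsup_n\|G_n\|\le2Mh(\delta)+4\epsilon$ a.s. Let $\delta\to0$ and then $\epsilon\to0$.

For (b), let $\mu_t$ be the law of $(B_t,\zeta_t,U_t)$ with independent components, where $B_t\sim F_t$, $\zeta_t$ is uniform on $\{-1,0,1\}$, and $U_t$ is uniform on $[0,1]$. Let
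$$q_t=\zeta_t(1-B_t|\theta-U_t|)^+.$$
These summands have mean zero and satisfy LIP, CT, and MOM. By Theorem 2, it suffices to show that SER fails.

Suppose L-SER fails at the level $2\epsilon$, which is necessarily less than one. Given $\delta$ and $\lambda$, put $M=4/\delta$. Let $J_k$ consist of $\lceil\epsilon2^k\rceil$ indices in $I_k$ with the largest values of $P(B_t>M)$, and let $p_k$ be the smallest of these values. The set $N=\bigcup_kJ_k$ has upper density at most $2\epsilon$, so
$$\sum_kp_k\ge\sum_{t\notin N}P(B_t>M)/t=\infty.$$

When $p_k>0$, define a law $Q_k$ for the $k$th block as follows. All $U_t$ equal one uniform variable $U$. For $t\in J_k$, $\zeta_t=1$ and $B_t$ has law $F_t$ conditioned on $(M,\infty)$. For $t\notin J_k$, $\zeta_t=0$ and $B_t\sim F_t$. The $B_t$ and $U$ are independent. Then $p_kQ_k/3$ is 1-admissible.

Under $Q_k$, taking $\theta=U$ shows that $S_k\ge\epsilon$. Also $T_k(\cdot,\theta)\le1(|\theta-U|<1/M)$, so $\int T_k\,d\lambda$ has expectation at most $2/M=\delta/2$. By Markov's inequality, $c_k(\epsilon/2,\delta,\lambda)\ge p_k/6$, and the series in SER diverges. ■

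### 3.4. Generic Uniform SLLN's for Identically Distributed Data

Again $g=q$. We use Jennrich's conditions, which correspond to TSE-1D and DM in [4].

**Assumption ID.** $\mu_t=\mu$ and $q_t=q$ $\forall t$, $\Theta$ is a compact metric space, $q(z,\cdot)$ is continuous $\forall z$, and $\int\|q(z,\cdot)\|\,\mu(dz)<\infty$.

Under ID, $X(z)=\bar q(z,\cdot)$ is an integrable random element of the separable Banach space $C(\Theta)$, with mean zero. Let $K$ be the closed convex hull of the support of its law. Then $0\in K$. The next assumption says that $0$ is a *point of continuity* of $K$, in the usual Banach space sense.

**Assumption PC.** For each $\epsilon>0$ there is a weak neighborhood $V$ of $0$ in $C(\Theta)$ such that $\|x\|\le\epsilon$ $\forall x\in K\cap V$.

For a probability measure $\lambda$ on $\Theta$, put $\rho_\lambda(x)=\int(|x|\wedge1)\,d\lambda$.

LEMMA 4. *Under ID, the following are equivalent: (i) PC. (ii) For each $\epsilon>0$ there exist $\delta,\lambda$ such that $x\in K$ and $\rho_\lambda(x)<\delta$ imply $\|x\|\le\epsilon$. (iii) There exists $\lambda$ such that $x_n\in K$ and $\rho_\lambda(x_n)\to0$ imply $\|x_n\|\to0$.*

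Proof of Lemma 4. Assume (i) and let $\epsilon\le1$. There are finite signed measures $\ell_1,\dots,\ell_J$ such that $y\in K$ and $\max_j|\int y\,d\ell_j|<1$ imply $\|y\|\le\epsilon/2$. Choose $\lambda$ and $L>0$ with $|\ell_j|\le L\lambda$ for all $j$, and put $\delta=1/L$. Suppose $x\in K$, $\rho_\lambda(x)<\delta$, and $\|x\|>\epsilon$. Then $y=\epsilon x/\|x\|$ lies in $K$ and satisfies $|y|\le|x|\wedge1$. Hence $\max_j|\int y\,d\ell_j|<1$, which contradicts $\|y\|=\epsilon$. This proves (ii).

To pass from (ii) to (iii), take $\lambda=\sum_j2^{-j}\lambda_j$, where $\lambda_j$ corresponds to $\epsilon=1/j$.

Assume (iii), and suppose PC fails at $\epsilon$. Let $\{\phi_j\}$ be dense in $L^2(\lambda)$. Choose $x_n\in K$ with $\|x_n\|>\epsilon$ and $|\int x_n\phi_j\,d\lambda|<1/n$ for $j\le n$. After scaling down, we may take $\|x_n\|=\epsilon$. Then $x_n\to0$ weakly in $L^2(\lambda)$.

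By Mazur's lemma, every subsequence has convex combinations that tend to zero in $L^2(\lambda)$. These lie in $K$, so they tend to zero uniformly by (iii). Consequently, for no $\theta$ can a subsequence of $x_n(\theta)$ have a nonzero limit. Thus $x_n\to0$ pointwise, and $\rho_\lambda(x_n)\to0$. Now (iii) contradicts $\|x_n\|=\epsilon$. ■

THEOREM 4. *(a) ID, PC, & P-SLLN ⇒ U-SLLN. (b) Suppose ID holds and PC fails. Let $r(m)\in(0,1]$ be nonincreasing with $\sum_mr(m)/m=\infty$. Then some β-mixing process with marginal $\mu$ and $\beta(m)\le r(m)$ satisfies P-SLLN and $\limsup_n\|G_n\|>0$ a.s.*

Comments. 1. For bounded $q$, the range of rates in (b) cannot be enlarged. Berbee [6] proves the strong law for bounded sequences with $\sum_m\beta(m)/m<\infty$. This supplies P-SLLN2, so Theorem 6 of [4] applies.

2. Consider the least-squares example of [4]. There $q=\Delta^2-2U\Delta$, where $\Delta(\theta)=f(R,\theta)-f(R,\theta_0)$ for a regression function $f$, a regressor $R$, and an error $U$. Let $\Theta$ be compact and let $f$ be bounded and continuous in $\theta$. Let $U$ be integrable and independent of $R$, with support unbounded above and below. Then *P-SLLN ⇒ U-SLLN for all identically distributed processes with this marginal iff $\Delta$ lies a.s. in a fixed finite-dimensional space.*

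To see this, let $y$ belong to the support of $\Delta$ and $u$ to that of $U$. Then $y^2-2uy-Eq\in K$. Multiplying by $c/|u|$ and letting $u\to\pm\infty$ shows that $K$ contains every multiple of $y$. So $K$ contains the span of the support of $\Delta$. If this span is infinite-dimensional, every weak neighborhood of zero contains a line in it, and PC fails. Otherwise $K$ is finite-dimensional, and PC holds.

Proof of Theorem 4. For (a), take $\lambda$ from Lemma 4(iii). Almost surely $G_n\in K$ for all $n$, and $\rho_\lambda(G_n)\to0$ by Fubini's theorem and bounded convergence. Hence $\|G_n\|\to0$ a.s.

For (b), note that ID implies CT and MOM. Fix $\epsilon$ for which Lemma 4(ii) fails. Given $\delta$ and $\lambda$, choose $x\in K$ with $\|x\|>\epsilon$ and $\rho_\lambda(x)<\delta$.

Consider the means $\int X\,d\alpha$, where $\alpha$ is a probability measure with $\alpha\le L\mu$ for some finite $L$. They form a convex set. Conditioning $X$ on small balls shows that the closure of this set contains the support of $X$, and hence contains $K$. Since the two inequalities for $x$ are strict, we may assume that $x=\int X\,d\alpha$ with $\alpha\le L\mu$.

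By the strong law for i.i.d. integrable elements of a separable Banach space (Mourier [12]),
$$e_k=\max_{m\in I_k}2^{-k}\Big\|\sum_{t=2^k}^m(X(z_t)-x)\Big\|$$
tends to zero in probability under $\alpha^{\otimes I_k}$. Since $S_k\ge\|x\|-e_k$ and $\int T_k\,d\lambda\le\rho_\lambda(x)+e_k$, we have $\alpha^{\otimes I_k}(D_k(\epsilon,\delta,\lambda))\to1$. The measure $L^{-1}\alpha^{\otimes I_k}$ is 1-admissible, so $\liminf_kc_k(\epsilon,\delta,\lambda)\ge1/L$.

Finally, $\sum_kr(2^k)\ge\sum_mr(m)/m=\infty$. Theorem 1(c) therefore applies with $w_k=r(2^k)/2$. ■

### 3.5. Generic Uniform SLLN's with Unrestricted Marginals

In this subsection $q_t=q$ with $|q|\le1$, and the marginals are no longer fixed in advance. The pointwise hypothesis is a setwise (SW) strong law. The condition on $q$ is an approximate Hilbert space embedding (HE).

**Assumption SW.** $n^{-1}\sum_{t\le n}(1(Z_t\in C)-P(Z_t\in C))\to0$ a.s. for every Borel set $C$.

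**Assumption HE.** For each $\epsilon>0$ there exist a bounded map $u:\Theta\to\ell^2$ and a bounded Borel map $v:\mathcal Z\to\ell^2$ such that $|q(z,\theta)-\langle u(\theta),v(z)\rangle|\le\epsilon$ $\forall z,\theta$.

**Assumption SEP.** For some countable $\Theta_0\subset\Theta$, each $q(\cdot,\theta)$ is the pointwise limit of a sequence $q(\cdot,\theta_i)$ with $\theta_i\in\Theta_0$.

LEMMA 5. *Let $\alpha_k,\alpha_k'$ be probability measures on $\mathcal Z$ and put $\kappa_k=\alpha_k-\alpha_k'$. Let $p_k\in(0,1/2]$ satisfy $p_k\to0$ and $\sum_kp_k=\infty$. Suppose that $\int q(\cdot,\theta_k)\,d\kappa_k\ge c>0$ for some $\theta_k\in\Theta$, and that $\sum_kp_k\kappa_k(C)^2<\infty$ for every Borel set $C$. Then some β-mixing sequence satisfies SW but not U-SLLN.*

Proof of Lemma 5. Put $\mu_t=(\alpha_k+\alpha_k')/2$ for $t\in I_k$. Apply Lemma 2 to the $p_k$-admissible measures $\gamma_k=(p_k/2)\alpha_k^{\otimes I_k}$. Under $\alpha_k$, $\bar q_t(\cdot,\theta_k)$ has mean at least $c/2$ and variance at most one. By Chebyshev's inequality,
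$$\gamma_k\{S_k>c/4\}\ge(p_k/2)(1-16c^{-2}2^{-k}).$$
So U-SLLN fails by Lemma 2(b).

Now form $T_k$ from the single function $g=1_C$. Under $\alpha_k$, $\bar g_t$ has mean $\kappa_k(C)/2$. Kolmogorov's maximal inequality gives
$$\gamma_k\{T_k>2\delta\}\le p_k1(|\kappa_k(C)|>2\delta)+\delta^{-2}2^{-k},$$
which is summable for each $\delta>0$. Lemmas 2(c) and 3(b) give SW. ■

THEOREM 5. *Let $q_t=q$ and $|q|\le1$. (a) HE & SW ⇒ U-SLLN, whatever the marginals. (b) If SEP holds and HE fails, some β-mixing sequence satisfies SW but not U-SLLN.*

Comments. 1. Let $z=(y,x)$ with $|y|\le1$, let $x$ and $\theta$ range over the unit ball of $\ell^2$, and let $q=\psi(y,\langle\theta,x\rangle)$ with $\psi$ continuous and $|\psi|\le1$. Then HE holds: approximate $\psi$ by a polynomial and use $\langle\theta,x\rangle^j=\langle\theta^{\otimes j},x^{\otimes j}\rangle$. Here $\Theta$ is not totally bounded in norm, and no tightness or convergence of the marginals is required.

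2. The half-lines $q=1(z\le\theta)$ fail the conclusion of (a). List the dyadic subintervals $J_k$ of $[0,1)$ in order of nonincreasing length. Let $\alpha_k$ and $\alpha_k'$ be uniform on the left and right halves of $J_k$, let $\theta_k$ be its midpoint, and put $p_k=|J_k|/2$. Bessel's inequality for the Haar system gives $\sum_kp_k\kappa_k(C)^2\le2$, so Lemma 5 applies with $c=1$. The fixed limit in [17, Corollary 1.4] therefore cannot be replaced by the average marginals.

3. Two ideas in the proof are borrowed. The truncation in (a) comes from standard proofs of Grothendieck's inequality; see Alon and Naor [2]. The separation step in (b) is the kind of duality that relates margin complexity to discrepancy in Linial and Shraibman [11].

Proof of Theorem 5. For (a), take $u,v$ for a given $\epsilon$. Let $\lambda$ be the law of an i.i.d. standard normal sequence $a$. For $x\in\ell^2$, let $a\cdot x=\sum_ia_ix_i$ if the series converges, and $a\cdot x=0$ otherwise. Then $\int(a\cdot x)(a\cdot x')\,d\lambda=\langle x,x'\rangle$.

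Let $g(z,a)$ and $\phi(\theta,a)$ be $a\cdot v(z)$ and $a\cdot u(\theta)$ clipped to $[-M,M]$. The unclipped variables are centered normal with bounded variances. By the Cauchy–Schwarz inequality, $M$ can thus be chosen so that
$$\Big|q(z,\theta)-\int\phi(\theta,a)g(z,a)\,\lambda(da)\Big|\le2\epsilon\quad\forall z,\theta.$$
Hence $\|G_n\|\le4\epsilon+M\int|H_n(Z,a)|\,\lambda(da)$. SW extends to bounded Borel functions by uniform approximation, so P-SLLN($g$) holds. The integral then tends to zero a.s. by Fubini's theorem and bounded convergence.

For (b), given finite sets $\mathcal Z_1\subset\mathcal Z$ and $\Theta_1\subset\Theta_0$, let $\mathcal M$ be the convex hull of the matrices $r(z)s(\theta)$ on $\mathcal Z_1\times\Theta_1$ with $|r|,|s|\le1$. We first show that HE would follow if
$$\forall\epsilon>0\ \exists R:\ \text{every such submatrix of }q\text{ is entrywise within }\epsilon\text{ of }R\mathcal M.\tag{3.1}$$

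A matrix in $R\mathcal M$ has the form $\langle u(\theta),v(z)\rangle$ with vectors of norm at most $\sqrt R$. Extend the Gram matrix of these vectors by zero to the disjoint union of $\mathcal Z$ and $\Theta_0$. By Tychonoff's theorem, these kernels have a pointwise cluster point as the finite sets increase. It is positive semidefinite, and so yields Hilbert space vectors of norm at most $\sqrt R$ whose inner products approximate $q$ within $\epsilon$ on $\mathcal Z\times\Theta_0$. Projecting onto the closed span of the $u(\theta)$, we may work in $\ell^2$.

Give the ball of radius $\sqrt R$ in $\ell^2$ its weak topology, which is compact and metrizable and has the same Borel sets as the norm topology. The pairs $(z,v)$, with $v$ in this ball, that satisfy $|q(z,\theta)-\langle u(\theta),v\rangle|\le\epsilon$ $\forall\theta\in\Theta_0$ form a Borel set with nonempty compact sections. Such a set has a Borel selector $v(z)$ [9, Theorem 18.18]. For $\theta\notin\Theta_0$, let $u(\theta)$ be a weak subsequential limit of $u(\theta_i)$, with $\theta_i$ as in SEP. This gives HE.

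Thus (3.1) fails for some $\epsilon\in(0,1)$. For $j\ge1$, let $R=2^{j+2}/\epsilon$ and take a submatrix that is not within $\epsilon$ of $R\mathcal M$. By finite-dimensional separation, there is a matrix $w$ with $\sum|w(z,\theta)|=1$ such that
$$1\ge\sum_{z,\theta}w(z,\theta)q(z,\theta)>\epsilon+R\max_{|r|\le1}\sum_\theta\Big|\sum_zw(z,\theta)r(z)\Big|.$$
In particular, the maximum is at most $1/R$.

Put $m_\theta=\sum_z|w(z,\theta)|$, so that $\sum_\theta m_\theta=1$, and discard any $\theta$ with $m_\theta=0$. Let $\sigma_\theta$ be the signed measure with masses $w(z,\theta)/m_\theta$. For a fixed point $z_0$, put $\kappa_\theta=\sigma_\theta-\sigma_\theta(\mathcal Z)\delta_{z_0}$. This measure has total mass zero and variation norm at most two, so it is a difference of two probability measures. Moreover, for every Borel set $C$,
$$\sum_\theta m_\theta|\kappa_\theta(C)|\le\frac2R\le2^{-j},\qquad\sum_\theta m_\theta\int q(\cdot,\theta)\,d\kappa_\theta>\epsilon-\frac1R\ge\frac{3\epsilon}4.$$
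Each integral is at most two. Hence the indices $\theta$ for which it is at least $\epsilon/2$ have total weight at least $\epsilon/8$.

List each of these indices $j$ times, each time with weight $m_\theta/(2j)$, and concatenate the lists over $j=1,2,\dots$. The resulting sequence $(p_k,\kappa_k,\theta_k)$ has $p_k\le1/2$, $p_k\to0$, and $\sum_kp_k=\infty$. Since $|\kappa_k(C)|\le1$, it also has $\sum_kp_k\kappa_k(C)^2\le\sum_j2^{-j}<\infty$. Lemma 5 applies with $c=\epsilon/2$. ■
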